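\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bG}{\mathcal{G}_{\mathbf{h}}}
\newcommand{\CI}{\mathbb{C}_{\rm I}}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fh}{\mathbf{h}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\fS}{\boldsymbol{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Identification for Colored Gaussian Channels:\\ A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
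\maketitle

\begin{abstract}
We consider deterministic identification over the peak-limited Gaussian channel with
$n^{\kappa}$ inter-symbol interference (ISI) taps and colored noise, where $n$ is the codeword
length. The taps are uniformly bounded, the frequency response is uniformly bounded away from zero,
and the eigenvalues of the noise covariance lie between the orders $n^{-\mu}$ and $n^{\mu/2}$. For
$\kappa+\mu<1/2$, Salariseddigh and Deppe showed that the capacity in the scale $2^{(n\log n)R}$
lies between $(1-2(\kappa+\mu))/4$ and $1+\kappa+\mu/2$. We give a short, self-contained proof,
which yields the stronger bounds $1/4-\mu/8$ and $1/2+\kappa+\mu/2$ for all $\kappa\ge0$ and
$0\le\mu<2$. The codewords are grid points of equal norm, the decoder computes one inner product,
and the converse counts subcubes. As a supplement, we show that if the absolute sum of the taps is
also uniformly bounded, then the capacity lies in $[1/2-\mu/4,\,1/2+\mu/2]$, and each value in this
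interval occurs for some admissible noise covariance.
\end{abstract}

\section{Introduction}

A receiver in the identification setting \cite{AD89} has one message in mind and asks only whether
that message was sent. This is less than the full decoding demanded in Shannon's model \cite{S48},
and it allows larger codebooks. With deterministic encoding, Gaussian channels support
$2^{(n\log n)R}$ messages in $n$ uses \cite{Fading}, as do many channels with continuous input and
finite output \cite{Dim}. For white Gaussian noise and an average power constraint, the achievable
rate $R$ was raised from $1/4$ to $3/8$ by galaxy codes \cite{Galaxy}, and then to the optimal
value $1/2$ by Colomer, Deppe, Boche and Winter \cite{Optimal}. The same authors settled the
Bernoulli channel \cite{Bernoulli}. Huffmann and Boche \cite{HB} obtain the value $1/2$ for additive
Gaussian noise with memory under $p$-norm input constraints, by lattice theory and Pinsker's
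inequality.

For Gaussian channels with inter-symbol interference (ISI), the transmission capacity is classical
\cite{Gallager,HM}. Identification with a growing number of taps was studied by Salariseddigh and
Deppe, for white noise in \cite{ISI} and for colored noise in \cite{SD}. The proof in \cite{SD} uses
sphere-packing densities, a Mahalanobis-distance decoder and a pointwise comparison of Gaussian
densities. Two shorter arguments are available for neighboring models with an average power
constraint. For general linear Gaussian channels, \cite{Tradeoff} proves a converse through the
Bhattacharyya coefficient and ball packing, and achievability through ball packing and Chernoff
bounds for quadratic forms. For white noise, \cite[Th.~7]{Optimal} reaches rate $1/4$ with a
projection decoder. It quotes an asymptotic bound on spherical codes, and its codewords need not
obey a peak constraint.

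In this paper we prove the theorem of \cite{SD}, under the same hypotheses and with better bounds,
by counting in the input cube. We need no volume of a ball, no bound on spherical codes, no quadratic
form of the noise and no divergence. The main observation is that the squared norm of a grid point
takes only polynomially many values, so fixing it costs no rate. It leaves a codebook that lies in
the cube and on a sphere at once, and on a sphere an inner product measures distance.

The ingredients have the following origins. Fixing the norm by pigeonhole is Behrend's device
\cite{Behrend}, and the greedy selection is Gilbert's \cite{Gilbert}. Projection decoding comes from
\cite{Galaxy,Optimal}, and \cite[Th.~7]{Optimal} is the closest precedent for our achievability
proof. The converse begins with the total-variation step of \cite[Th.~2]{Tradeoff}. Our contribution
is to combine these into an elementary proof for the peak-limited channel with ISI and colored noise.

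\subsection{Notations}
We write $[\![M]\!]=\{1,\dots,M\}$, and logarithms have base $2$. Vectors are columns, with inner
product $\ip{\cdot}{\cdot}$, Euclidean norm $\|\cdot\|$ and $\ell_1$-norm $\|\cdot\|_1$. The extreme
eigenvalues of a positive definite matrix $\fS$, which are also its extreme singular values, are
$\sigma_{\min}(\fS)$ and $\sigma_{\max}(\fS)$. The standard normal distribution function is $\Phi$.
Constants implied by $\mathcal{O}(\cdot)$ and $\Omega(\cdot)$ do not depend on $n$.

\subsection{Organization}
Section~\ref{Sec.Model} fixes the model. Section~\ref{Sec.Res} states the main theorem and contains
its entire proof. Section~\ref{Sec.Int} and the Appendix, on which that proof does not depend,
sharpen the bounds. Section~\ref{Sec.Con} concludes.

\section{System Model and Coding Preliminaries}
\label{Sec.Model}
The model and the definitions are those of \cite{SD}.

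\subsection{Colored Gaussian Channel}
Let $\fh=(h_k)_{k=0}^{K-1}$ be a real channel impulse response (CIR) with $K=\lceil n^{\kappa}\rceil$
taps and frequency response $H(\omega)=\sum_k h_ke^{-\mathrm{j}\omega k}$. Put $\bar n=n+K-1$, and let
$\fH=[h_{t-t'}]$ be the $\bar n\times n$ convolution matrix, where $h_k=0$ for
$k\notin\{0,\dots,K-1\}$. The channel $\bG$ maps $\fx\in\mathbb{R}^n$ to
\begin{equation}
  \fY=\fH\fx+\fZ,\qquad \fZ\sim\mathcal{N}(\mathbf{0},\fS).
\end{equation}
Inputs obey the peak constraint $\fx\in[-P,P]^n$ for a fixed $P>0$. Both $\fh$ and $\fS$ may vary
with $n$.

\subsection{Identification Coding}
\begin{definition}[Identification code]
An $(n,M,e_1,e_2)$ deterministic identification (DI) code consists of codewords
$\fc_1,\dots,\fc_M\in[-P,P]^n$ and measurable sets
$\mathbb{D}_1,\dots,\mathbb{D}_M\subseteq\mathbb{R}^{\bar n}$ whose type I and type II error
probabilities satisfy, for all $i$ and all $j\ne i$,
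\begin{equation}
  P_{e,1}(i)=\Pr(\fY\notin\mathbb{D}_i\mid\fx=\fc_i)\le e_1,\qquad
  P_{e,2}(i,j)=\Pr(\fY\in\mathbb{D}_j\mid\fx=\fc_i)\le e_2 .
\end{equation}
\end{definition}

\begin{definition}[Identification capacity]
A rate $R$ is achievable if, whenever $e_1,e_2>0$ and $n$ is large enough, some $(n,M,e_1,e_2)$-DI
code has $M\ge2^{(n\log n)R}$. The capacity $\CI(\bG)$ is the supremum of the achievable rates.
\end{definition}

\section{Identification Capacity of the Colored Gaussian Channel with ISI}
\label{Sec.Res}

\subsection{Main Results}
We impose the three conditions used in \cite{SD}. As there, the constants do not depend on $n$.
\begin{itemize}
  \item \textbf{C1 (Stability):} $|h_k|\le L$ for all $k$. In \cite{SD} this is derived from absolute
  summability of the taps; we assume only this consequence.
  \item \textbf{C2 (Frequency Spectrum):} $|H(\omega)|\ge H_{\min}>0$ for all $\omega$.
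  \item \textbf{C3 (Covariance Matrix):} $\fS$ is positive definite, with
  $\sigma_{\min}(\fS)=\Omega(n^{-\mu})$ and $\sigma_{\max}(\fS)=\mathcal{O}(n^{\mu/2})$.
\end{itemize}

\begin{theorem}
\label{Th.Main}
Let $\kappa\ge0$ and $0\le\mu<2$, and let $\bG$ satisfy C1--C3. Then
\begin{equation}
  \label{Eq.Main}
  \frac14-\frac{\mu}{8}\;\le\;\CI(\bG)\;\le\;\frac12+\kappa+\frac{\mu}{2}.
\end{equation}
In particular, when $\kappa+\mu<1/2$, the bounds of \cite[Th.~1]{SD} hold:
\begin{equation}
  \frac{1-2(\kappa+\mu)}{4}\;\le\;\CI(\bG)\;\le\;1+\kappa+\frac{\mu}{2}.
\end{equation}
\end{theorem}

The second display follows from the first because $\kappa,\mu\ge0$. We prove the two sides of
\eqref{Eq.Main} in Subsections~\ref{Sub.Ach} and~\ref{Sub.Conv}. Both use one fact about $\fH$.
Since $\fH\fx$ is the full convolution of $\fh$ and $\fx$, its Fourier transform is $H(\omega)$ times
that of $\fx$. As $H_{\min}\le|H(\omega)|\le\|\fh\|_1$, Parseval's identity gives
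\begin{equation}
  \label{Eq.Parseval}
  H_{\min}\|\fx\|\le\|\fH\fx\|\le\|\fh\|_1\|\fx\|,\qquad\fx\in\mathbb{R}^n .
\end{equation}

\subsection{Achievability}
\label{Sub.Ach}

\textbf{Codebook Construction:} We first thin out a grid.

\begin{lemma}
\label{Lem.Grid}
For all positive integers $n$ and $q$, there is a set $\mathbb{A}\subseteq\{0,\dots,q-1\}^n$ with
$|\mathbb{A}|\ge(q/6)^n$ such that $\|\fa-\fa'\|^2\ge n$ for all distinct $\fa,\fa'\in\mathbb{A}$.
\end{lemma}
\begin{proof}
The number of $\fv\in\mathbb{Z}^n$ with $\|\fv\|^2<n$ is at most
\[
  \sum_{\fv\in\mathbb{Z}^n}2^{\,n-\|\fv\|^2}\le2^n\Big(\sum_{k\in\mathbb{Z}}2^{-|k|}\Big)^n=6^n .
\]
Choose grid points one at a time, each time removing all points at squared distance less than $n$
from the chosen one. Each step removes at most $6^n$ of the $q^n$ points.
\end{proof}

Fix $0<\rho<1/4-\mu/8$ and let $q=\lceil n^{\rho}\rceil$. On $\mathbb{A}$, the integer $\|\fa\|^2$
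lies in $[0,nq^2)$. By pigeonhole, $\mathbb{A}$ contains $M\ge(q/6)^n/(nq^2)$ points
$\fa_1,\dots,\fa_M$ of equal norm. Equality of the norms gives
\begin{equation}
  \label{Eq.Sphere}
  \ip{\fa_i-\fa_j}{\fa_j}=-\tfrac12\|\fa_i-\fa_j\|^2\le-\frac n2\qquad(i\ne j).
\end{equation}

\textbf{Rate Analysis:} The bound on $M$ gives $\log M\ge\rho\,n\log n-\mathcal{O}(n)$.

\textbf{Encoding:} Message $i$ is sent as $\fc_i=(P/q)\,\fa_i\in[0,P]^n$.

\textbf{Decoding:} By \eqref{Eq.Parseval}, $\fH$ has the left inverse $\fH^+=(\fH^T\fH)^{-1}\fH^T$, of
operator norm at most $1/H_{\min}$. Hence $\fH^+\fY=\fx+\fW$, where $\fW=\fH^+\fZ$ has mean zero and
\begin{equation}
  \label{Eq.Var}
  \operatorname{Var}\ip{\fW}{\fu}\le s^2\|\fu\|^2\quad\text{for all }\fu\in\mathbb{R}^n,\qquad
  s^2\triangleq\sigma_{\max}(\fS)/H_{\min}^2 .
\end{equation}
The decoding set for message $j$ is the half-space
\begin{equation}
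  \mathbb{D}_j=\{\fy:\,T_j(\fy)>-n/4\},\qquad T_j(\fy)=\ip{(q/P)\fH^+\fy-\fa_j}{\fa_j}.
\end{equation}

\textbf{Type I and Type II:} When $\fc_i$ is sent,
\[
  T_j(\fY)=\ip{\fa_i-\fa_j}{\fa_j}+(q/P)\ip{\fW}{\fa_j}.
\]
The first term is $0$ if $i=j$, and it is at most $-n/2$ if $i\neq j$, by \eqref{Eq.Sphere}. So an
error of either type forces the second term to have magnitude at least $n/4$. Chebyshev's inequality,
with \eqref{Eq.Var}, $\|\fa_j\|^2\le nq^2$ and C3, gives
\begin{equation}
  P_{e,1}(i),\;P_{e,2}(i,j)\;\le\;\frac{(q/P)^2\,s^2\,nq^2}{(n/4)^2}
  =\frac{16\,s^2q^4}{P^2n}=\mathcal{O}\big(n^{4\rho+\mu/2-1}\big)\longrightarrow0 .
\end{equation}
Thus every $R<\rho$ is achievable. Letting $\rho\uparrow1/4-\mu/8$ proves the lower bound in
\eqref{Eq.Main}.

\subsection{Upper Bound (Converse Proof)}
\label{Sub.Conv}

\begin{lemma}
\label{Lem.Dist}
In an $(n,M,e_1,e_2)$-DI code with $\gamma\triangleq1-e_1-e_2>0$, all $i\ne j$ satisfy
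\[
  \|\fc_i-\fc_j\|\ge\gamma\sqrt{\sigma_{\min}(\fS)}\,\big/\,\|\fh\|_1 .
\]
\end{lemma}
\begin{proof}
Under the inputs $\fc_i$ and $\fc_j$, the vector $\fS^{-1/2}\fY$ is Gaussian with identity covariance,
and the two means are at distance $d=\|\fS^{-1/2}\fH(\fc_i-\fc_j)\|$. The probability of an event
under $\fc_i$, minus its probability under $\fc_j$, is largest on the set where the first density
exceeds the second. This set consists of the points nearer to the first mean, and there the difference
is $\Phi(d/2)-\Phi(-d/2)\le d$. For the event $\{\fY\in\mathbb{D}_i\}$ the difference is at least
$\gamma$. Hence, by \eqref{Eq.Parseval},
$\gamma\le d\le\|\fh\|_1\|\fc_i-\fc_j\|/\sqrt{\sigma_{\min}(\fS)}$.
\end{proof}

Cut $[-P,P]^n$ into $r^n$ equal subcubes, each of diameter $2P\sqrt n/r$, where
\begin{equation}
  \label{Eq.r}
  r=1+\Big\lfloor\frac{2P\|\fh\|_1}{\gamma}\sqrt{\frac{n}{\sigma_{\min}(\fS)}}\Big\rfloor .
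\end{equation}
By Lemma~\ref{Lem.Dist}, no subcube holds two codewords, so $M\le r^n$. Since $\|\fh\|_1\le KL$ by
C1, condition C3 gives $r=\mathcal{O}(n^{1/2+\kappa+\mu/2})$ for fixed $\gamma>0$. Therefore
\[
  \log M\le\Big(\frac12+\kappa+\frac\mu2\Big)\,n\log n+\mathcal{O}(n),
\]
and Theorem~\ref{Th.Main} is proved. \hfill$\square$

\section{Interpretation of the Capacity Bounds}
\label{Sec.Int}

It is left open in \cite[Sec.~IV]{SD} whether the dependence of the bounds on $\kappa$ and $\mu$
comes from the channel or from the proof. Our argument shows where each parameter enters.

\textbf{Achievability:} The number of taps plays no role. Only the mean and variance of
$\ip{\fW}{\fu}$ are used, so the lower bound holds for any zero-mean noise with covariance $\fS$,
Gaussian or not.

\textbf{Converse:} The parameter $\kappa$ enters only through the estimate $\|\fh\|_1\le KL$. It
disappears if the summability of the taps is uniform in $n$, that is, under the condition
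\begin{itemize}
  \item \textbf{C1$'$ (Uniform Stability):} $\|\fh\|_1\le L$.
\end{itemize}

\textbf{Interpretations:} Under C1$'$, repeating the construction at several scales gives the best
bounds that can be stated in terms of $\kappa$ and $\mu$.

\begin{theorem}
\label{Th.Sharp}
Let $\kappa\ge0$ and $0\le\mu<2$, and let $\bG$ satisfy C1$'$, C2 and C3. Then
\begin{equation}
  \label{Eq.Sharp}
  \frac12-\frac\mu4\le\CI(\bG)\le\frac12+\frac\mu2 .
\end{equation}
Moreover, for each $\alpha\in[-\mu,\mu/2]$, the covariance $\fS=n^{\alpha}\fI$ satisfies C3 and gives
$\CI(\bG)=(1-\alpha)/2$. Hence every value in \eqref{Eq.Sharp} occurs.
\end{theorem}
\begin{proof}
Let $\alpha<1$. If $\sigma_{\min}(\fS)=\Omega(n^{\alpha})$, then \eqref{Eq.r} and C1$'$ give
$r=\mathcal{O}(n^{(1-\alpha)/2})$, so $\CI(\bG)\le(1-\alpha)/2$. If
$\sigma_{\max}(\fS)=\mathcal{O}(n^{\alpha})$, the Appendix shows that $\CI(\bG)\ge(1-\alpha)/2$.
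Taking $\alpha=-\mu$ in the first statement and $\alpha=\mu/2$ in the second gives \eqref{Eq.Sharp}.
For $\fS=n^\alpha\fI$, both statements apply with the same $\alpha$.
\end{proof}

For $\mu>0$, the pair $(\kappa,\mu)$ therefore does not determine the capacity. For $\mu=0$, the
capacity under C1$'$, C2 and C3 is $1/2$ for every $\kappa$. This agrees with \cite{Optimal,HB}, and
we claim no priority for that value.

\section{Conclusions}
\label{Sec.Con}
Under C1--C3, the capacity bounds of \cite{SD} follow, in a stronger form, from a greedy selection,
the pigeonhole principle, Chebyshev's inequality and a count of subcubes. Under C1$'$, a multi-scale
version of the same code determines the exact range of the capacity for given $\kappa$ and $\mu$. We
have not determined the capacity for a general prescribed sequence of covariance matrices with
$\mu>0$, and we have not treated frequency responses with zeros.

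\appendices
\section{The Lower Bound in Theorem~\ref{Th.Sharp}}

Assume C2 and $\sigma_{\max}(\fS)=\mathcal{O}(n^\alpha)$ with $\alpha<1$. We show that
$\CI(\bG)\ge(1-\alpha)/2$. The use of several layers, with one projection test for each, is due to
\cite{Galaxy,Optimal}. In \cite{Optimal} the layers are placed in orthogonal subspaces. Here they are
the digits of an integer vector, and the pigeonhole principle takes the place of orthogonality.

\textbf{Codebook Construction:} Fix an integer $m\ge1$ and a number $0<\rho<(1-\alpha)/(2m+2)$. Let
$q=\lceil n^\rho\rceil$ and $Q=2q$, and take $\mathbb{A}$ from Lemma~\ref{Lem.Grid}. Consider the
vectors $\fb$ and their truncations $\fb^{[l]}$, $l\in[\![m]\!]$, given by
\[
  \fb=\sum_{k=1}^mQ^{k-1}\fa^{(k)},\qquad\fb^{[l]}=\sum_{k=1}^lQ^{k-1}\fa^{(k)},\qquad
  \fa^{(1)},\dots,\fa^{(m)}\in\mathbb{A}.
\]
The $\fa^{(k)}$ are the base-$Q$ digits of $\fb$, so there are $|\mathbb{A}|^m$ distinct vectors $\fb$.
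The entries of $\fb^{[l]}$ lie in $[0,Q^l)$, so $\|\fb^{[l]}\|^2$ is an integer in $[0,nQ^{2l})$. By
pigeonhole, we can select $M\ge(q/6)^{mn}/(nQ^{2m})^m$ vectors $\fb_1,\dots,\fb_M$ such that, for
each $l$, the norm $\|\fb_i^{[l]}\|$ does not depend on $i$. Then
$\log M\ge m\rho\,n\log n-\mathcal{O}(n)$.

\textbf{Encoding and Decoding:} Send $\fc_i=PQ^{-m}\fb_i\in[0,P]^n$. With $\tau_l=nQ^{2l-2}/16$, let
$\mathbb{D}_j$ be the set of all $\fy$ such that
\[
  T_{j,l}(\fy)\triangleq\ip{(Q^m/P)\fH^+\fy-\fb_j}{\fb_j^{[l]}}>-\tau_l
  \qquad\text{for every }l\in[\![m]\!].
\]
When $\fc_i$ is sent, $T_{j,l}(\fY)=\ip{\fb_i-\fb_j}{\fb_j^{[l]}}+N_{j,l}$, where
$N_{j,l}=(Q^m/P)\ip{\fW}{\fb_j^{[l]}}$. By \eqref{Eq.Var} and Chebyshev's inequality,
\[
  \Pr(|N_{j,l}|\ge\tau_l)\le\frac{Q^{2m}s^2\,nQ^{2l}}{P^2\tau_l^2}
  =\frac{256\,s^2Q^{2m-2l+4}}{P^2n}\le\frac{256\,s^2Q^{2m+2}}{P^2n}\triangleq\eta_n ,
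\]
and $\eta_n=\mathcal{O}(n^{\alpha+(2m+2)\rho-1})\to0$.

\textbf{Type I:} For $i=j$ we have $T_{j,l}(\fY)=N_{j,l}$, so the union bound gives
$P_{e,1}(i)\le m\eta_n$.

\textbf{Type II:} For $i\ne j$, let $l$ be the highest digit in which $\fb_i$ and $\fb_j$ differ. The
$l$-th digits are at distance at least $\sqrt n$, and each pair of lower digits is at distance at most
$(q-1)\sqrt n$. Hence
\[
  \|\fb_i-\fb_j\|\ge Q^{l-1}\sqrt n-(q-1)\sqrt n\sum_{k=1}^{l-1}Q^{k-1}
  \ge Q^{l-1}\sqrt n\,\Big(1-\frac{q-1}{Q-1}\Big)\ge\frac{Q^{l-1}\sqrt n}{2}.
\]
Also $\fb_i-\fb_j=\fb_i^{[l]}-\fb_j^{[l]}$, and these two truncations have equal norm. As in
\eqref{Eq.Sphere},
\[
  \ip{\fb_i-\fb_j}{\fb_j^{[l]}}=-\tfrac12\|\fb_i-\fb_j\|^2\le-2\tau_l .
\]
So $\fY\in\mathbb{D}_j$ forces $N_{j,l}>\tau_l$, and $P_{e,2}(i,j)\le\eta_n$.

Every $R<m\rho$ is therefore achievable. Letting $\rho\uparrow(1-\alpha)/(2m+2)$ and then
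$m\to\infty$ gives $\CI(\bG)\ge(1-\alpha)/2$. \hfill$\square$

\end{document}
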